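# A Short Proof of Separation for LQG Control with Priced Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a networked control system (NCS) where lower latency can be bought, the delay of each measurement is chosen together with the control input. Maity, Mamduhi, Hirche, Johansson and Baras showed that the two choices separate for a finite-horizon LQG problem with exact state samples, fixed prices, and a link selector that sees only past decisions and delivered data. In this article, we give a short, self-contained proof of their result. We observe that the disturbances occurring after the newest delivered sample can be altered without changing anything the controller has seen. The mean of one quadratic form then gives the optimal control and cost-to-go for every fixed link schedule. It also shows that an offline schedule is optimal in the joint problem. The proof uses no value function, innovation process or comparison with an uncontrolled system. The disturbances need only be independent, with zero mean and finite covariance.

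## I. INTRODUCTION

Transmission delay lowers the quality of control in an NCS, since the controller acts on an old state. When the network sells several latencies at different prices, this loss has to be weighed against the cost of communication. Maity et al. [1] formulated the trade-off for a single loop. Their main result [1, Theorem 1] identifies the optimal control as a certainty equivalent law and gives its cost-to-go, from which they conclude that the links can be selected offline. Their proof propagates a value function backward, introduces the innovations of the estimator, and then eliminates them. A multi-loop extension appears in [2].

Certainty equivalence for a fixed observation model is classical [3], [4]. The shortest proof we know completes a square along the state trajectory, projects the state onto the available data, and shows that the control cannot affect the estimation error. The need for the last step is stressed in [5]. Closest to our argument is that of Soleymani, Baras and Johansson [6], who combine completion of squares with prediction from the newest sample. Their scheduler has different information, and what its timing reveals about the state is neglected by assumption.

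Joint design of measurements and controls was studied by Meier, Peschon and Dressler [7], who showed that LQG measurement choices can be optimized in advance; see also [8]. When the scheduler uses feedback, the control can influence the quality of future estimates. This is the dual effect [9], which is examined for NCSs in [10], [11].

In this article, we do not try to show that the estimation error is unaffected by the control, which is false under feedback switching. We show instead that its conditional covariance is always the same function of the links actually selected. This takes one paragraph and leads to a cost identity valid for all strategies. Both the theorem of [1] and the optimality of offline switching are read from that identity. The contribution is the shorter proof, and Section VI compares it with the earlier ones.

## II. PROBLEM FORMULATION

Following [1], consider the plant

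$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad 0\le t<T, \tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The vectors $x_0,w_0,\dots,w_{T-1}$ are independent with zero mean. The covariance of $x_0$ is $\Sigma_0\succeq0$, and that of $w_t$ is $W_t=W\succeq0$. Setting

$$x_{-1}=0,\quad u_{-1}=0,\quad w_{-1}=x_0,\quad W_{-1}=\Sigma_0$$

extends (1) to $t=-1$ and lets us count $x_0$ among the disturbances.

There are $D$ links. Link $i$ has delay $i$ and price $\lambda_i$, where $\lambda_1>\dots>\lambda_D>0$, and $\Lambda=[\lambda_1,\dots,\lambda_D]^\top$. The switching decision at time $t$ is a nonzero vector $\theta_t\in\{0,1\}^D$. If $\theta_t^i=1$, then $x_t$ reaches the controller at time $t+i$. The data arriving at time $t$ are therefore

$$\mathcal Y_t=\big(\theta_{t-i}^i\,x_{t-i}\big)_{1\le i\le\min\{D,t\}}.$$

The information sets of the link selector and of the controller are, respectively,

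$$\mathcal I_t=(\mathcal Y_r,\theta_r,u_r)_{0\le r<t},\qquad \bar{\mathcal I}_t=(\mathcal I_t,\mathcal Y_t,\theta_t).$$

Strategies are arbitrary measurable maps $\theta_t=s_t(\mathcal I_t)$ and $u_t=g_t(\bar{\mathcal I}_t)$. A *schedule* is a deterministic link sequence $\theta=(\theta_0,\dots,\theta_{T-1})$.

With $\|x\|_N^2=x^\top Nx$, weights $Q_1,Q_2\succeq0$ and $R\succ0$, define

$$c_t=\|x_t\|_{Q_1}^2+\|u_t\|_R^2,\qquad V_k=\sum_{t=k}^{T-1}c_t+\|x_T\|_{Q_2}^2 .$$

The two decision makers jointly minimize

$$J=\mathsf E\Big[V_0+\sum_{t=0}^{T-1}\theta_t^\top\Lambda\Big].$$

*Remark 1:* In [1] the disturbances are Gaussian and $(A,B)$ is controllable. We need neither assumption. We also impose no moment condition on the strategies. Conditional expectations are means under the conditional law, and expected costs may equal $+\infty$.

## III. OPTIMAL STRATEGIES FOR CONTROL & SWITCHING

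The gains are those of the ordinary regulator. Starting from $P_T=Q_2$, let

$$
\begin{aligned}
S_t&=R+B^\top P_{t+1}B,\qquad L_t=S_t^{-1}B^\top P_{t+1}A,\\
P_t&=Q_1+A^\top P_{t+1}A-\tilde P_t,\qquad \tilde P_t=L_t^\top S_tL_t .
\end{aligned}\tag{2}
$$

This is the Riccati equation. Expanding both sides verifies the classical identity

$$\|x\|_{Q_1}^2+\|u\|_R^2+\|Ax+Bu\|_{P_{t+1}}^2=\|x\|_{P_t}^2+\|u+L_tx\|_{S_t}^2 \tag{3}$$

for all vectors $x,u$. If $P_{t+1}\succeq0$, then $S_t\succ0$, and (3) with $u=-L_tx$ gives $P_t\succeq0$. Hence (2) is well defined on the whole horizon.

### A. Optimal control strategy

Write $\hat x_t=\mathsf E[x_t|\bar{\mathcal I}_t]$ and $e_t=x_t-\hat x_t$. Let $\sigma_t$ be the largest index of a sample delivered by time $t$, with $\sigma_t=-1$ if there is none. Then $\sigma_t<t$. Both $\sigma_t$ and

$$M_t=\sum_{i=\sigma_t}^{t-1}A^{t-1-i}\,W_i\,(A^{t-1-i})^\top \tag{4}$$

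are functions of $\theta_0,\dots,\theta_{t-1}$ alone.

**Theorem 1.** *Let $0\le k<T$.*

*(a) Under any control and switching strategies, for $0\le t<T$,*

$$\hat x_t=A^{t-\sigma_t}x_{\sigma_t}+\sum_{i=\sigma_t}^{t-1}A^{t-1-i}Bu_i,\qquad \mathsf E[e_te_t^\top|\bar{\mathcal I}_t]=M_t. \tag{5}$$

*Furthermore,*

$$\mathsf E[V_k|\bar{\mathcal I}_k]=\|\hat x_k\|_{P_k}^2+\pi_k+\mathsf E\Big[\sum_{t=k}^{T-1}\|u_t+L_t\hat x_t\|_{S_t}^2\,\Big|\,\bar{\mathcal I}_k\Big], \tag{6}$$

*where*

$$\pi_k=\mathsf E\Big[e_k^\top P_ke_k+\sum_{t=k}^{T-1}e_t^\top\tilde P_te_t\,\Big|\,\bar{\mathcal I}_k\Big]+\sum_{t=k+1}^{T}\operatorname{tr}(P_tW). \tag{7}$$

*(b) Fix the switching strategy and $g_0,\dots,g_{k-1}$. Suppose that the link sequence, as a function of the disturbances, does not depend on $g_k,\dots,g_{T-1}$, as is the case for every schedule. Then $\mathsf E[V_k|\bar{\mathcal I}_k]$ is minimized, uniquely up to null sets, by*

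$$u_t^*=-(R+B^\top P_{t+1}B)^{-1}B^\top P_{t+1}A\;\mathsf E[x_t|\bar{\mathcal I}_t],\qquad k\le t<T, \tag{8}$$

*and the minimum is $V_k^*=\hat x_k^\top P_k\hat x_k+\pi_k$.*

*Proof:* See Appendix A. ∎

*Remark 2:* Part (b) is [1, Theorem 1], where the minimization over controls is carried out inside the minimization over link sequences. The condition on the links makes this explicit. It cannot be dropped, as Section IV-B shows. The joint problem needs no such condition, and we turn to it next.

### B. Optimal switching strategy

On the finite set of schedules, define the deterministic function

$$F(\theta)=\sum_{t=0}^{T-1}\big[\theta_t^\top\Lambda+\operatorname{tr}(\tilde P_tM_t)\big]. \tag{9}$$

**Theorem 2.** *Over all the strategies of Section II, including feedback switching,*

$$\min J=\sum_{t=0}^{T}\operatorname{tr}(P_tW_{t-1})+\min_\theta F(\theta).$$

*The minimum is attained by any schedule that minimizes $F$, together with the control law (8) for $0\le t<T$.*

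*Proof:* See Appendix B. ∎

*Remark 3:* The function $F$ is the offline objective of [1], with two corrections. The covariance terms are printed there with the transpose on the left factor, and the final program uses $W$ in place of $\Sigma_0$ for the initial state.

In [1] the schedule is found from a mixed integer linear program. A direct recursion also suffices. For $0\le j<T$ and $1\le a\le D$, put

$$h_j(a)=\sum_{t=j}^{\min\{j+a,T\}-1}\operatorname{tr}\big(\tilde P_tA^{t-j}W_{j-1}(A^{t-j})^\top\big).$$

**Proposition 1.** *Let $G_{-1}\equiv0$ and*

$$G_j(a)=\min_{1\le d\le D}\Big\{\lambda_d+(h_j+G_{j-1})\big(\min\{d,a+1\}\big)\Big\}. \tag{10}$$

*Then $\min F=G_{T-1}(D)$. Once the numbers $h_j(a)$ are tabulated, an optimal schedule is obtained in $O(TD^2)$ operations.*

*Proof:* See Appendix C. Neither theorem depends on this proposition. ∎

## IV. EXAMPLES

Take a scalar Gaussian plant with $A=B=R=Q_2=W=\Sigma_0=1$, $Q_1=0$, $T=3$ and $D=2$. From (2),

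$$(P_0,P_1,P_2,P_3)=(\tfrac14,\tfrac13,\tfrac12,1),\qquad(\tilde P_0,\tilde P_1,\tilde P_2)=(\tfrac1{12},\tfrac16,\tfrac12),\qquad S_0=\tfrac43 .$$

Here $M_0=1$. For $t=1,2$, we have $M_t=1$ if $x_{t-1}$ is sent on the fast link, and $M_t=2$ otherwise.

### A. Example 1: Offline switching

By (9), the fast link saves $\frac16$ of control cost when used at time $0$, saves $\frac12$ at time $1$, and saves nothing at time $2$. It is optimal to select it at those times when the saving exceeds $\lambda_1-\lambda_2$, and to select the slow link otherwise. By Theorem 2, no feedback strategy does better.

### B. Example 2: A fixed feedback switching rule

Suppose the selector uses the slow link at times $0$ and $2$. At time $1$ it uses the fast link if $u_0\ne0$ and the slow link otherwise. This rule is admissible because $u_0$ belongs to $\mathcal I_1$. If (8) is applied at times $1$ and $2$, then (6) gives

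$$\mathsf E[V_0]=\tfrac52+\tfrac12M_2+\tfrac43u_0^2 .$$

The certainty equivalent input $u_0=0$ costs $\frac72$, whereas $u_0=\frac12$ costs only $\frac{10}3$. If $\lambda_1-\lambda_2<\frac16$, the latter input also lowers $J$. Thus (8) need not be the best response to a given feedback switching rule, although it is part of a jointly optimal pair. This is an instance of the dual effect [9]–[11].

## V. CONCLUSION

For the finite-horizon model of [1], the certainty equivalent law, its cost-to-go under a fixed schedule, and the joint optimality of offline switching all follow from the identity (6). The identity holds for every pair of strategies because neither decision maker has seen any effect of the disturbances that follow the newest delivered sample.

## VI. DISCUSSION

### A. Comparison with earlier proofs

Relative to [1], we dispense with the assumed form of the value function, the a priori estimate, the innovations and their resummation, and the Boolean expansion of the estimator.

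The classical completion-of-squares proof ([3, Ch. 8], reviewed in [5, Sec. II]) is already shorter than that of [1]. It has three probabilistic steps:

1. The square is completed along the noisy trajectory, and a martingale term is shown to have zero mean.
2. A second orthogonality argument replaces $x_t$ by $\hat x_t$ in each square.
3. The error is shown to be the same for all controls, by proving that the controlled and uncontrolled observations generate the same $\sigma$-algebras.

These steps settle the case of a fixed schedule. The third fails under feedback switching, as in Example 2, so the joint problem needs a further argument. For LQG measurement selection, [7] and [8] use dynamic programming and the Kalman filter.

Our proof replaces the first two steps by one calculation, (12), in which the square is completed on the conditional mean and no random cross terms remain to be removed. It replaces the third step by the alteration argument of Appendix A. For a fixed schedule, that argument is a single sentence: the controller's data are functions of $x_0,\dots,x_{\sigma_t}$, which are independent of $w_{\sigma_t},\dots,w_t$. The largest saving is in the joint problem, where the only further fact needed is that a mean is at least a minimum.

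### B. Origin and scope of the ingredients

The square (3) and its telescoping are classical [3]. The predictor in (5) is a compact form of the estimator in [1] and appears in [6, Proposition 1]. The alteration argument adapts the familiar reasoning behind the strong Markov property for independent sequences and the principle of deferred decisions [12].

The proof relies on two features of the model of [1]: the samples are exact, and the selector does not see undelivered states. We make no claim for noisy sensors or for event triggers located at the sensor, and we do not revisit the stability discussion in [1].

## VII. APPENDIX

### A. Proof of Theorem 1

*Step 1: The disturbances after the newest sample keep their prior law.* Fix the strategies, a time $t<T$ and an index $-1\le j<t$. Take a realization with $\sigma_t=j$, and replace $w_j,w_{j+1},\dots$ by arbitrary values. The states $x_0,\dots,x_j$ do not change, since they are functions of $w_{-1},\dots,w_{j-1}$. By induction, neither do $\bar{\mathcal I}_0,\dots,\bar{\mathcal I}_t$. Indeed, $\bar{\mathcal I}_0$ is constant, and $\bar{\mathcal I}_{r-1}$ determines $u_{r-1}$, $\theta_r$ and which samples arrive at time $r$. For $r\le t$, those samples are among $x_0,\dots,x_j$.

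Since $\bar{\mathcal I}_t$ determines $\sigma_t$, each event $\{\sigma_t=j,\ \bar{\mathcal I}_t\in\Gamma\}$, with $\Gamma$ a Borel set, depends only on $w_{-1},\dots,w_{j-1}$. It is therefore independent of $(w_j,\dots,w_t)$. In other words, on $\{\sigma_t=j\}$, the conditional law of $(w_j,\dots,w_t)$ given $\bar{\mathcal I}_t$ is its prior law.

Iterating (1) from time $\sigma_t$ gives

$$x_t=\Big(A^{t-\sigma_t}x_{\sigma_t}+\sum_{i=\sigma_t}^{t-1}A^{t-1-i}Bu_i\Big)+\sum_{i=\sigma_t}^{t-1}A^{t-1-i}w_i. \tag{11}$$

Given $\bar{\mathcal I}_t$, the bracket is known, while the last sum has mean zero and covariance $M_t$ and is independent of $w_t$. This proves (5). It also shows that $x_{t+1}$ has conditional mean $A\hat x_t+Bu_t$ and conditional covariance $AM_tA^\top+W$.

*Step 2: The cost identity.* Apply $\mathsf E\|\xi\|_N^2=\|\mathsf E\xi\|_N^2+\operatorname{tr}(N\operatorname{cov}\xi)$ conditionally on $\bar{\mathcal I}_t$. Then use (3) for the means and $Q_1+A^\top P_{t+1}A=P_t+\tilde P_t$ for the covariances:

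$$
\begin{aligned}
\mathsf E\big[c_t+\|x_{t+1}\|_{P_{t+1}}^2\big|\bar{\mathcal I}_t\big]
&=\|\hat x_t\|_{Q_1}^2+\|u_t\|_R^2+\|A\hat x_t+Bu_t\|_{P_{t+1}}^2\\
&\quad+\operatorname{tr}\big((Q_1+A^\top P_{t+1}A)M_t\big)+\operatorname{tr}(P_{t+1}W)\\
&=\mathsf E\big[\|x_t\|_{P_t}^2\big|\bar{\mathcal I}_t\big]+\delta_t,
\end{aligned}\tag{12}
$$

where

$$\delta_t=\|u_t+L_t\hat x_t\|_{S_t}^2+\operatorname{tr}(\tilde P_tM_t)+\operatorname{tr}(P_{t+1}W)\ge0 .$$

By the tower property, for $t\ge k$ we may thus replace $c_t+\|x_{t+1}\|_{P_{t+1}}^2$ by $\|x_t\|_{P_t}^2+\delta_t$ inside $\mathsf E[\,\cdot\,|\bar{\mathcal I}_k]$. Doing so in $V_k$ for $t=T-1,\dots,k$ yields

$$\mathsf E[V_k|\bar{\mathcal I}_k]=\|\hat x_k\|_{P_k}^2+\operatorname{tr}(P_kM_k)+\mathsf E\Big[\sum_{t=k}^{T-1}\delta_t\,\Big|\,\bar{\mathcal I}_k\Big]. \tag{13}$$

All terms are nonnegative and nothing has been subtracted, so infinite costs are covered. Since $\mathsf E[e_t^\top Ne_t|\bar{\mathcal I}_t]=\operatorname{tr}(NM_t)$ by (5), equation (13) is (6). This proves (a).

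Under the hypothesis of (b), none of $\bar{\mathcal I}_k$, $\hat x_k$ and the matrices $M_t$ depends on $g_k,\dots,g_{T-1}$, so neither does $\pi_k$. The last term of (6) is nonnegative. As $S_t\succ0$, it vanishes exactly when $u_t=-L_t\hat x_t$ almost surely for $k\le t<T$. By (5), this choice is an explicit function of $\bar{\mathcal I}_t$ and hence admissible. This proves (b). ∎

### B. Proof of Theorem 2

Take $k=0$ in (13), where $\hat x_0=0$ and $M_0=\Sigma_0$, and add the expected price. For every pair of strategies,

$$J=\sum_{t=0}^{T}\operatorname{tr}(P_tW_{t-1})+\mathsf E[F(\theta)]+\sum_{t=0}^{T-1}\mathsf E\|u_t+L_t\hat x_t\|_{S_t}^2 .$$

The second term is at least $\min F$, and the third is nonnegative. A minimizing schedule combined with (8) attains both bounds. ∎

### C. Proof of Proposition 1

Keeping only the fastest selected link at each time leaves every $\sigma_t$ unchanged and does not raise the price. We may therefore assume that $x_j$ is sent on a single link $d_j$. Let

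$$j+a_j=\min_{j\le i<T}(i+d_i)$$

be the first arrival time of a sample with index at least $j$. With $a_T=D$, this says that $a_j=\min\{d_j,a_{j+1}+1\}$.

The term containing $W_{j-1}$ occurs in (4) exactly when $\sigma_t<j\le t$, that is, when $j\le t<j+a_j$. Grouping the terms of (9) by $j$ gives

$$F=\sum_{j=0}^{T-1}\big[\lambda_{d_j}+h_j(a_j)\big].$$

By induction on $j$, $G_j(a)$ is the least sum of the terms with indices $0,\dots,j$ when $a_{j+1}=a$. Hence $\min F=G_{T-1}(D)$, and tracing the minimizers in (10) back from $a_T=D$ gives an optimal schedule. There are $TD$ values $G_j(a)$, each a minimum of $D$ numbers. ∎
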